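# Generalization and Risk Bounds for Expanding Recurrent Neural Networks of Unlimited Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the recurrent matrix of a vanilla recurrent neural network (RNN) has spectral norm $M_U>1$, existing generalization bounds grow either with the width or exponentially with the sequence length $t$. We show that both dependences can be avoided, and we determine the true cost of expansion. Consider tanh networks of arbitrary width with bounded Frobenius norms, inputs of fixed dimension $d_x$, and hidden states of bounded norm on the data. The number of samples that is necessary and sufficient for learning at a small fixed margin is

$$\exp\Big((2+o(1))\sqrt{d_x\log M_U\cdot t\log t}\,\Big).$$

No contraction or fading memory is assumed. The sample complexity becomes exponential if tanh is replaced by ReLU or if the hidden states are unrestricted. We also determine the minimax excess risk under the cross-entropy loss, with the same constant in the exponent and without a Bernstein condition.

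## 1. Introduction

An RNN applies one weight matrix $U$ at every time step. If $\|U\|_\sigma=M_U>1$, a small change in the weights can be amplified by $M_U^t$ over a sequence of length $t$. Excluding this regime also excludes networks that never forget, such as those with several stable states. It is therefore important to know how much data the regime requires.

Two kinds of answers are available. Parameter counting gives bounds that are polynomial in $t$ and in the width [2, 3], so they say nothing about very wide networks. Bounds based on the norms of the weights contain the amplification factor and are exponential in $t$ [4, 5].

Cheng, Huang and Ma [1] proposed to control RNNs by Frobenius norms alone, since these are the norms penalized by weight decay. They observed that bounding the hidden state softens the dependence on $t$, and they recommended tanh over ReLU for long sequences. They also sought an excess risk of order $1/n$ under a Bernstein condition. All of their bounds grow with the width, and none comes with a lower bound.

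In this paper, we determine what Frobenius norms and a bounded hidden state can guarantee when the width is unlimited. The answer is expressed through

$$c_t=\sum_{s=0}^{t-1}M_U^s,\qquad L(\lambda)=\sqrt{d_x\,\lambda\log\lambda}.$$

The metric entropy at accuracy $\epsilon$ is $\exp\{(2+o(1))L(\log(c_t/\epsilon))\}$. Thus the amplification factor $c_t$, which enters the norm-based bounds polynomially, costs only $c_t^{o(1)}$.

## 2. Contributions and related work

Our results are as follows.

- We prove the entropy bound above for a class of analytic activations and for every $M_U$ (Theorem 1). It gives a width-free generalization bound in which the hidden state, like the margin, is checked only on the training sample (Corollary 1).
- For tanh and $M_U\ne1$, we prove a lower bound with the same constant in the exponent (Theorem 2 and Corollary 2).
- We show that ReLU networks need exponentially many samples under the same constraints, as do tanh networks with unrestricted states (Proposition 1).
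- We obtain the minimax excess risk for multi-class classification with no Bernstein condition (Theorem 3).

Table 1 compares the sample sizes required when $M_U>1$.

**Table 1.** Sample size required in the expanding regime.

| Bound | Free of the width | Sample size |
|---|---|---|
| Parameter counting [2, 3] | no | polynomial in the width and $t$ |
| Mixed norms [4], [1, Theorem 2] | no | exponential in $t$ |
| Matrix 1-norms [5] | yes | exponential in $t$ |
| Feed-forward networks [6, 7, 8] | yes | exponential in the depth |
| This paper | yes | $\exp\{(2+o(1))\sqrt{d_x\log M_U\cdot t\log t}\}$ |

The bounds in [6, 7, 8] allow ReLU and any input dimension, and in that generality the exponential factor is necessary. Noise in the hidden units reduces the dependence on $t$ at a fixed network size [9]. Metric entropy has been computed for classes of linear and Lipschitz systems whose memory fades [10, 11], and risk bounds for infinite-dimensional reservoirs appear in [12]. Our networks are deterministic and may be chaotic.

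The proofs use several classical ideas. The upper bound combines Carleman linearization [13], state-affine systems [14], and the two-sided model reduction behind balanced truncation [15]. It also uses the principle that a map with compact derivative has only finitely many expanding directions [16]. The lower bound uses finite-difference multiplication gates [17] and the tensor-train form of a table [18]. The estimator is Audibert's star algorithm [19], analyzed along the lines of [20, 21].

The main new step concerns expanding networks. We simulate such a network by a contracting linear recursion that receives a bounded number of corrections once every $b$ steps. This number does not depend on $b$, so the corrections leave the leading constant unchanged.

Section 3 presents the generalization bounds, Section 4 the estimation error bounds, and Section 5 a discussion. All proofs are in the Appendix.

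### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\sigma$ for the spectral (operator) norm. The input dimension $d_x$, the number of classes $K\ge2$, the activation and all norm bounds are fixed. Positive constants $c,C$ may depend on them and may change from line to line. They never depend on the width, the length $t$, the sample size $n$ or the accuracy. In expressions involving $L(\lambda)$, the term $o(1)$ tends to zero as $\lambda\to\infty$, with the same uniformity.

## 3. Generalization bounds of vanilla RNNs

### 3.1. Vanilla RNNs and the margin

Given $X=(x_1,\dots,x_t)$, a vanilla RNN of width $d_h$ computes

$$h_0=0,\qquad h_s=\sigma(Uh_{s-1}+Wx_s)\in\mathbb R^{d_h},\qquad f(X)=Vh_t\in\mathbb R^K,$$

where $\sigma$ acts entry-wise. The predicted label $\widehat Z$ is the index of a largest coordinate of $f(X)$. The margin on an example $(X,Z)$ is $[f(X)]_Z-\max_{k\ne Z}[f(X)]_k$. We observe $n$ independent copies $(X_i,Z_i)$ of $(X,Z)$. The dependence within a sequence is arbitrary.

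### 3.2. Some assumptions

**Assumption 1.** Each input lies in $\mathcal X=\{x\in\mathbb R^{d_x}:\|x\|\le B_x\}$.

**Assumption 2.** The weights satisfy $\|U\|_F\le B_U$, $\|V\|_F\le B_V$, $\|W\|_F\le B_W$ and $\|U\|_\sigma\le M_U$, where $0<M_U\le B_U$. The width is arbitrary.

**Assumption 3.** The activation satisfies $\sigma(0)=0$, $|\sigma'|\le1$ and $|\sigma^{(j)}|\le j!\,C_\sigma^j$ on $\mathbb R$ for all $j\ge1$.

**Definition 1.** Fix $B_h\ge2$. A sequence $X$ is *confined* for a network if $\|h_s\|\le B_h$ for all $s\le t$. The class $\mathcal F_t$ consists of the networks satisfying Assumption 2 for which every $X\in\mathcal X^t$ is confined.

**Remark.** Taking $M_U=B_U$ leaves only Frobenius constraints. Assumption 3 holds for tanh by Cauchy's estimates. Confinement is the width-free counterpart of the bounded activation assumption in [1, 3]. It is automatic if $M_U<1$ and $B_h\ge B_WB_x/(1-M_U)$. For $M_U>1$, it allows nearby trajectories to separate exponentially fast.

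### 3.3. The upper bounds

We first approximate all networks by a finite set of predictors that may abstain. Abstention is denoted by $\perp$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $0<\epsilon\le1$, and put $\lambda=\log(c_t/\epsilon)$. There is a set $\mathcal G$ of maps $\mathcal X^t\to\mathbb R^K\cup\{\perp\}$ with*

$$\log|\mathcal G|\le\exp\{(2+o(1))L(\lambda)\}$$

*such that every network $f$ has some $g\in\mathcal G$ with the following properties.*

*(a) $\|f(X)-g(X)\|\le\epsilon$ whenever $g(X)\ne\perp$.*

*(b) $g(X)\ne\perp$ whenever $X$ is confined for $f$.*

In particular, $\mathcal G$ provides an $\epsilon$-cover of $\mathcal F_t$ in the uniform norm. Since (a) does not require confinement, we also get a bound for networks outside $\mathcal F_t$.

**Corollary 1.** *Let Assumptions 1–3 hold and let $0<\gamma\le1$. Let $\widehat e_\gamma(f)$ be the fraction of training examples that have margin at most $\gamma$ or are not confined. With probability at least $1-\delta$, all networks of all widths satisfy*

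$$\mathbb P[\widehat Z\ne Z]\le2\,\widehat e_\gamma(f)+\frac{\exp\{(2+o(1))L(\log(c_t/\gamma))\}+8\log(1/\delta)}{n}.$$

**Remark.** At $M_U=1$ and a fixed margin, the complexity term is $t^{o(1)}$.

### 3.4. The matching lower bound

Let $e_1,e_2$ be the first two coordinate vectors of $\mathbb R^K$.

**Theorem 2.** *Let $\sigma=\tanh$ and $M_U\ne1$. There is $\epsilon_0\in(0,1]$ such that the following holds for $\epsilon\le\epsilon_0$, $t\ge\sqrt{\log(1/\epsilon)}$ and $\lambda=\log(c_t/\epsilon)$ sufficiently large. There are*

$$N\ge\exp\{(2-o(1))L(\lambda)\}$$

*sequences $X^1,\dots,X^N\in\mathcal X^t$ such that, for every $\theta\in\{\pm1\}^N$, some $f_\theta\in\mathcal F_t$ satisfies $f_\theta(X^i)=\epsilon\theta_i(e_1-e_2)$ for all $i$.*

**Corollary 2.** *Let $\sigma=\tanh$ and $M_U>1$, and fix $0<\gamma\le\epsilon_0/2$. Consider the distributions for which some network satisfying Assumption 2 almost surely has a confined input and margin larger than $\gamma$. As $t\to\infty$, the least sample size at which a learner achieves expected error at most $1/8$ on all of them is*

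$$\exp\Big((2+o(1))\sqrt{d_x\log M_U\cdot t\log t}\,\Big).$$

**Remark.** The formula has the following interpretation. A matrix of bounded Frobenius norm that carries $N'$ independent signals attenuates most of them by about $1/\sqrt{N'}$ per step. Reading one input can usefully multiply the number of signals by about $\lambda^{d_x/2}$. Addressing a table with $N$ entries therefore takes many steps, and the total attenuation is about $\exp\{-(\log N)^2/(4d_x\log\lambda)\}$. Equating this with $\epsilon/c_t$ gives $\log N=2L(\lambda)$.

### 3.5. Discussions on the assumptions

Neither the restriction on the activation nor confinement can be dropped.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $M_U>1$. For some $c>0$ and all large $t$, at least $e^{ct}$ sequences can be labeled by $\{1,2\}$ in every possible way, with margin at least $c$,*

*(a) by ReLU networks for which these sequences are confined;*

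*(b) by tanh networks, if confinement is not required.*

Together with Corollary 2, part (a) proves a statistical advantage of tanh over ReLU on long sequences, as suggested in [1].

## 4. Estimation error bounds of vanilla RNNs

Let $\mathcal R(f)$ and $\widehat{\mathcal R}(f)$ be the population and empirical cross-entropy risks of the softmax of $f$. The excess risk is $\mathcal E(f)=\mathcal R(f)-\inf_{\mathcal F_t}\mathcal R$.

As in [1], we allow an optimization error $\Delta\ge0$. Let $\widehat f$ minimize $\widehat{\mathcal R}$ over $\mathcal F_t$ up to $\Delta$. Then let $\widetilde f$ minimize $\widehat{\mathcal R}$ up to $\Delta$ over

$$\{(1-s)\widehat f+sf:\ f\in\mathcal F_t,\ 0\le s\le1\}.$$

The estimator $\widetilde f$ is again a vanilla RNN. Its recurrent matrix is block diagonal, with spectral norm at most $M_U$ and Frobenius norm at most $\sqrt2B_U$.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\lambda_n=\log(c_t\sqrt n)$ be sufficiently large.*

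*(a) For every distribution of $(X,Z)$, with probability at least $1-\delta$,*

$$\mathcal E(\widetilde f)\le\frac{\exp\{(2+o(1))L(\lambda_n)\}+C\log(1/\delta)}{n}+3\Delta.$$

*(b) Let $\sigma=\tanh$, $M_U\ne1$ and $t\ge\sqrt{\log n}$. For every estimator $\check f$ there is a distribution, with labels drawn from the softmax of a member of $\mathcal F_t$, such that*

$$\mathbb E\,\mathcal E(\check f)\ge c\min\Big\{1,\ \frac{\exp\{(2-o(1))L(\lambda_n)\}}{n}\Big\}.$$

**Remark.** Theorem 4 of [1] assumes a Bernstein condition and has a leading factor of order at least $d_h^2c_t^2$. Part (a) removes the condition and replaces that factor by $(nc_t)^{o(1)}$. Part (b) shows that the constant $2$ cannot be lowered.

## 5. Discussion

With Frobenius constraints and confined states, the statistical cost of expansion in a tanh RNN is a stretched exponential of the sequence length. Its leading constant depends only on the input dimension and the spectral norm.

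The results are asymptotic. The $o(1)$ terms depend on $d_x$, $B_U$, $B_h$ and the other fixed parameters, and we do not claim useful numerical values at practical sizes. The lower bounds concern worst-case distributions, and we do not address the computation of the estimators. At $M_U=1$ our upper bounds hold, but their sharpness in $t$ remains open.

## Appendix A. Proof of the generalization error bound

Fix an integer $b\ge5$. Constants in this appendix may depend on $b$. Hilbert spaces are real and separable.

For an operator $T$ with singular values $s_j$, write $\|T\|_{(p)}=(\sum_js_j^p)^{1/p}$ and $\|T\|_{(\infty)}=\|T\|_\sigma$. We use two standard inequalities [22]:

$$\|ST\|_{(p)}\le\|S\|_{(p_1)}\|T\|_{(p_2)}\quad\Big(\tfrac1p=\tfrac1{p_1}+\tfrac1{p_2}\Big),\qquad \Big\|\sum_iT_i\Big\|_{(p)}^p\le\sum_i\|T_i\|_{(p)}^p\quad(0<p\le1).\tag{A.1}$$

### A.1. The entropy of contracting linear recursions

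Fix an integer $P$ and an alphabet with at most $C$ letters. For each letter $a$, consider operators on a Hilbert space of the form

$$A_a(\omega)=\sum_{\alpha\in\mathbb N_0^P}\omega^\alpha A_{a,\alpha},\qquad\omega\in[-1,1]^P,\qquad\|A_{a,\alpha}\|_{(2/b)}\le Ce^{-|\alpha|}.\tag{A.2}$$

Put $L_b(\lambda)=\sqrt{(P/b)\lambda\log\lambda}$.

**Lemma A.1.** *Let $Y$ be a set of vectors of norm at most $2$, each of the form $A_a(\omega)y$ with $y\in Y$. Then $Y$ lies within distance $e^{-\lambda/2}$ of a subspace of dimension at most $\exp\{(1+o(1))L_b(\lambda)\}$.*

**Proof.** Choose $w_\alpha$ proportional to $e^{-|\alpha|/2}$ with $\sum w_\alpha^2=1$, and put $B_{a,\alpha}=A_{a,\alpha}/w_\alpha$. Define

$$G_0=I,\qquad G_i=\sum_{a,\alpha}B_{a,\alpha}G_{i-1}B_{a,\alpha}^*.$$

By the Cauchy–Schwarz inequality, for every vector $v$,

$$\|G_{i-1}^{1/2}A_a(\omega)^*v\|^2\le\sum_\alpha\|G_{i-1}^{1/2}B_{a,\alpha}^*v\|^2.$$

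Hence $A_a(\omega)G_{i-1}A_a(\omega)^*\preceq G_i$. By induction, $yy^*\preceq4G_i$ for all $y\in Y$ and all $i$.

Let $g_0=1$ and $g_i=\|G_i\|_{(1/(bi))}$. By (A.1),

$$g_i\le g_{i-1}\Big(\sum_{a,\alpha}\|B_{a,\alpha}\|_{(2/b)}^{2/(bi)}\Big)^{bi}\le g_{i-1}\Big(C\sum_\alpha e^{-|\alpha|/(bi)}\Big)^{bi}\le g_{i-1}(Ci^P)^{bi}.$$

Therefore $\operatorname{tr}G_i^{1/(bi)}\le(Ci^P)^{(i+1)/2}$.

Let $S$ be spanned by the eigenvectors of $G_i$ with eigenvalue above $e^{-\lambda}/4$. Since $yy^*\preceq4G_i$, every $y\in Y$ is within $e^{-\lambda/2}$ of $S$. The trace bound gives

$$\dim S\le\exp\Big\{\frac{\lambda+\log4}{bi}+\frac{i+1}{2}\log(Ci^P)\Big\}.$$

For $i=\lceil2\sqrt{\lambda/(bP\log\lambda)}\rceil$, each term in the exponent is $(\frac12+o(1))L_b(\lambda)$. ∎

A *word* is a finite sequence $(a_1,\omega_1),\dots,(a_i,\omega_i)$. Let $\mathcal S$ be the class of functions on words given by $\langle v,y_i\rangle$, where $\|v\|\le1$ and

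$$y_0=0,\qquad y_j=u_{a_j}(\omega_j)+A_{a_j}(\omega_j)y_{j-1}.$$

Here the Hilbert space is arbitrary, (A.2) holds, $u_a(\omega)=\sum_\alpha\omega^\alpha u_{a,\alpha}$, and

$$\sum_\alpha e^{|\alpha|}\big(\|u_{a,\alpha}\|+\|A_{a,\alpha}\|_\sigma\big)\le1/3.\tag{A.3}$$

**Lemma A.2.** *In the uniform norm over words of all lengths, $\mathcal S$ has an $e^{-\lambda}$-cover of log-cardinality at most $\exp\{(2+o(1))L_b(\lambda)\}$.*

**Proof.** Put $\tau=e^{-\lambda/2}$. We apply Lemma A.1 to two sets.

The first consists of the vectors $(1,y_i)$ over all words. We use the operators $(s,y)\mapsto(s,\,su_a(\omega)+A_a(\omega)y)$, with one extra letter for the projection onto $(1,0)$. The second consists of the images of $v$ under finite products of the $A_a(\omega)^*$. We use these adjoints, with one extra letter for the projection onto $v$. Both families satisfy (A.2).

We obtain a subspace $S$ of dimension at most $N=\exp\{(1+o(1))L_b(\lambda)\}$ that is within $\tau$ of every state $y_i$ and every such image of $v$. Let $E$ be the projection onto $S^\perp$.

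Fix a word, abbreviate its coefficients by $u_j,A_j$, and run the reduced recursion

$$\tilde y_0=0,\qquad\tilde y_j=(I-E)(u_j+A_j\tilde y_{j-1}).$$

The error $d_j=y_j-\tilde y_j$ satisfies

$$d_j=Ey_j+(I-E)A_jd_{j-1}=A_jd_{j-1}+E(y_j-A_jd_{j-1}).$$

The first form gives $\|d_j\|\le3\tau/2$. Unrolling the second gives

$$|\langle v,d_i\rangle|=\Big|\sum_{j\le i}\big\langle EA_{j+1}^*\cdots A_i^*v,\ E(y_j-A_jd_{j-1})\big\rangle\Big|\le2\tau\sum_{l\ge0}\min(\tau,3^{-l})\le C\lambda e^{-\lambda}.$$

Write the reduced system in an orthonormal basis of $S$. Delete the terms with $|\alpha|>\lambda$, and round the remaining entries, of which there are at most $CN^2\lambda^P$, to multiples of $e^{-2\lambda}$. Since $N=e^{o(\lambda)}$, this changes the coefficients of the recursion and the output vector by $O(e^{-\lambda})$ in norm. The recursion contracts, so its output changes by $O(e^{-\lambda})$ on every word.

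There are at most $\exp(CN^2\lambda^{P+1})$ rounded systems. Replacing $\lambda$ by $\lambda+2\log\lambda$ completes the proof. ∎

### A.2. Linearizing $b$ steps of the network

For a Hilbert space $H$, let $\mathsf F(H)=\bigoplus_{j\ge1}\operatorname{Sym}^jH$, with the norms inherited from the Hilbert tensor powers $H^{\otimes j}$. For $\|z\|<1$, put $\Psi(z)=(z^{\otimes j})_{j\ge1}\in\mathsf F(H)$.

For a compact operator $T$ with $\|T\|_\sigma\le1/2$, let $\Gamma(T)=\bigoplus_jT^{\otimes j}$ act on $\mathsf F(H)$. Its singular values are the nonconstant monomials in the singular values $s_i$ of $T$. Thus

$$\Psi(Tz)=\Gamma(T)\Psi(z),\qquad\|\Gamma(T)\|_\sigma\le\tfrac12,\qquad\|\Gamma(T)\|_{(p)}^p\le\prod_i\frac1{1-s_i^p}\le\exp\frac{\|T\|_{(p)}^p}{1-2^{-p}}.\tag{A.4}$$

Call a map $\psi$ between Hilbert spaces *$C$-tame* if $\psi(z)=\sum_{j\ge1}\psi_jz^{\otimes j}$ for $\|z\|\le1/(2C)$, where the $\psi_j$ are linear and $\|\psi_j\|_\sigma\le C^j$. Bounded linear maps and $\Psi$ are tame. Pairs and compositions of tame maps are tame, with constants depending only on the original constants. Indeed, the $j$-th coefficient of a composition of two $C$-tame maps has norm at most $\sum_l\binom{j-1}{l-1}C^{l+j}\le(C+C^2)^j$.

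Let $F(h,\mathbf x)$ be the state reached from $h$ after reading a block $\mathbf x\in\mathbb R^{bd_x}$ of $b$ inputs.

**Lemma A.3.** *For every network and every $(q,\mathbf c)$, there are a $C$-tame map $\psi$ and an operator $T$ with $\|T\|_{(2/b)}\le C$ such that, for $\|(z,\xi)\|\le1/(2C)$,*

$$F(q+z,\mathbf c+\xi)-F(q,\mathbf c)=T\psi(z,\xi).$$

**Proof.** We show that the increment of the state after $i$ steps has this form with $\|T\|_{(2/i)}\le C$. For $i=0$, take $T=I$ and $\psi=z$.

Given the claim for $i-1$, the increment of the next pre-activation is $T'\psi'$, where $T'=[UT,\ W]$ and $\psi'=(\psi,\xi_i)$. Since $\|U\|_{(2)}\le B_U$ and $W$ has rank at most $d_x$, we have $\|T'\|_{(2/i)}\le C'$ for a constant $C'$.

Let $\zeta$ be the unperturbed pre-activation, and expand $\sigma(\zeta+y)-\sigma(\zeta)=\sum_j\chi_jy^{\otimes j}$. In the coordinate basis, $\chi_j$ sends $e_l^{\otimes j}$ to $\sigma^{(j)}(\zeta_l)e_l/j!$ and all other basis tensors to zero. Hence $\|\chi_j\|_\sigma\le C_\sigma^j$ at every width. For $\|y\|<1/(2C_\sigma)$, the expansion therefore equals $\chi\Psi(2C_\sigma y)$ for a linear map $\chi$ of norm at most one.

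By (A.4), the new increment is

$$\chi\,\Gamma\big(T'/(2C')\big)\,\Psi(4C_\sigma C'\psi'),$$

which has the required form. ∎

Set $k=\lceil4B_U^2\rceil$ and $P=k+bd_x$. **The number $k$ does not depend on $b$.** After adding idle neurons, we may assume $d_h\ge k$.

The derivative of $F(\cdot,\mathbf c)$ at $q$ is $J=D_bU\cdots D_1U$, where the $D_i$ are diagonal contractions. By (A.1), $\|J\|_{(2/b)}\le B_U^b$. Let the columns of $O=O_{q,\mathbf c}$ be the top $k$ right singular vectors of $J$, and put $\Pi=OO^\top$. Then

$$\|J(I-\Pi)\|_\sigma\le\big(B_U^2/(k+1)\big)^{b/2}\le2^{-b}.\tag{A.5}$$

We remove the expansion by overwriting these $k$ coordinates with a free input $\eta$. For $r>0$, a point $m$ with $\|m-q\|\le r^2$, and $\omega=(\eta,\xi)\in[-1,1]^P$, define

$$\phi(z,\omega)=r^{-1}\Big[F\big(q+(I-\Pi)(m+rz-q)+r^2O\eta,\ \mathbf c+r^2\xi\big)-F(q,\mathbf c)\Big].\tag{A.6}$$

**Lemma A.4.** *If $r$ is a sufficiently small constant, then for $\|z\|<1$ we have $\|\phi(z,\omega)\|<1$ and*

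$$\Psi(\phi(z,\omega))=u(\omega)+A(\omega)\Psi(z),$$

*where $u$ and $A$ satisfy (A.2) and (A.3).*

**Proof.** For a series $\rho=\sum_{j\ge0,\alpha}\omega^\alpha\rho_{j,\alpha}z^{\otimes j}$, put $|\rho|_*=\sum e^{|\alpha|}\|\rho_{j,\alpha}\|_\sigma$. This quantity is submultiplicative under tensor products.

The perturbation of $(q,\mathbf c)$ in (A.6) is $(r(I-\Pi)z,0)$ plus a term with $|\cdot|_*\le Cr^2$. Lemma A.3 gives $\phi=J(I-\Pi)z+T\rho$ with $|\rho|_*\le Cr$, where $C$ does not depend on $r$. Write $\phi=\widetilde T\widetilde\psi$ with

$$\widetilde T=[\,8J(I-\Pi),\ \sqrt r\,T\,],\qquad\widetilde\psi=(z/8,\ \rho/\sqrt r).$$

By (A.5) and $b\ge5$, a small $r$ ensures $\|\widetilde T\|_\sigma\le1/2$, $\|\widetilde T\|_{(2/b)}\le C$ and $|\widetilde\psi|_*\le1/4$. In particular, $\|\phi\|<1$.

Expand the tensor powers of $\widetilde\psi$ and project their coefficients onto symmetric tensors. This gives $|\Psi(\widetilde\psi)|_*\le\sum_{j\ge1}4^{-j}=1/3$. Separating the terms of degree zero in $z$, we obtain $\Psi(\widetilde\psi)=u'(\omega)+A'(\omega)\Psi(z)$ with $u',A'$ satisfying (A.3). Take $u=\Gamma(\widetilde T)u'$ and $A=\Gamma(\widetilde T)A'$, and apply (A.4). ∎

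### A.3. Proof of Theorem 1

Prepend fewer than $b$ zero inputs so that the sequence splits into blocks $\mathbf x_1,\mathbf x_2,\dots$. This does not change the output. Let $h^{(i)}$ be the true state after $i$ blocks, and fix a small constant $r$.

**The alphabet.** Let $\mathcal C$ be a fixed finite $r^3$-net of $\mathcal X^b$. Let $\mathcal Q\subset\mathcal K$ be an $r^3$-net of

$$\mathcal K=\{F(h,\mathbf x):\|h\|\le B_h+1,\ \mathbf x\in\mathcal X^b\}.$$

We can take $|\mathcal Q|\le C$. Indeed, $F$ is a Lipschitz function of $(Uh,\mathbf x)$, and for every $j$ the matrix $U$ is within spectral distance $B_U/\sqrt j$ of a matrix of rank at most $j$.

The *anchors* are $0$ and the points $F(q,\mathbf c)$ with $q\in\mathcal Q$ and $\mathbf c\in\mathcal C$. The *letters* are the triples $(m,q,\mathbf c)$ in which $m$ is an anchor and $\|m-q\|\le r^2$. Lemma A.4 attaches a contracting linear recursion to this alphabet. Its state is $\Psi(z_i)$, where $z_0=0$ and $z_i=\phi(z_{i-1},\omega_i)$, with $\phi$ defined by the $i$-th letter.

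We will use words whose letters $(m_i,q_i,\mathbf c_i)$ satisfy $m_1=0$ and $m_{i+1}=F(q_i,\mathbf c_i)$. Such a word of length $i$ determines the *simulated state* $\bar h_i=m_{i+1}+rz_i$.

**The description of a network.** Consider the following affine functions of $h$, for all $q\in\mathcal Q$ and $\mathbf c\in\mathcal C$:

$$\|q\|^2-2\langle q,h\rangle,\qquad\text{the coordinates of }O_{q,\mathbf c}^\top(h-q),\qquad\text{the coordinates of }Vh.$$

There are at most $C$ of them. At $\bar h_i$, each is a bounded number determined by $m_{i+1}$ plus a linear functional of $\Psi(z_i)$. The functional has norm at most one when $r$ is small.

Put $\varepsilon=\epsilon/(C_1c_t)$, with $C_1$ a large constant. Each of these functions can be estimated within $\varepsilon$ from the word, using rounded constants and one element of the cover in Lemma A.2.

We describe the network by these estimators and by the list of letters, with anchors and net points named by indices. The number of descriptions has logarithm at most

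$$\exp\Big\{(2+o(1))\sqrt{(d_x+k/b)\lambda\log\lambda}\Big\}.\tag{A.7}$$

**The predictor.** Each description defines a map $g$ that builds a word as it reads $X$. At block $i$, it acts as follows.

1. It chooses $\mathbf c_i\in\mathcal C$ nearest to $\mathbf x_i$ and sets $\xi_i=r^{-2}(\mathbf x_i-\mathbf c_i)$.
2. It chooses $q_i$ to minimize the estimate of $\|q\|^2-2\langle q,\bar h_{i-1}\rangle$.
3. It sets $r^2\eta_i$ equal to the estimate of $O_{q_i,\mathbf c_i}^\top(\bar h_{i-1}-q_i)$.
4. If $(m_i,q_i,\mathbf c_i)$ is not a letter or $\eta_i\notin[-1,1]^k$, it returns $\perp$. Otherwise it appends this letter with $\omega_i=(\eta_i,\xi_i)$.

After the last block, it returns the estimate of $V\bar h_i$.

**Property (a).** Suppose that $g$ has not abstained through block $i$. By (A.6) and step 3,

$$\bar h_i=F(h^+_{i-1},\mathbf x_i)\quad\text{for some }h_{i-1}^+\text{ with }\|h^+_{i-1}-\bar h_{i-1}\|\le\sqrt k\,\varepsilon.$$

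The map $F$ is $M_U^b$-Lipschitz in the state, and $(i-1)b<t$. Hence

$$\|\bar h_i-h^{(i)}\|\le\sqrt k\,\varepsilon\sum_{j=1}^iM_U^{jb}\le\sqrt k\,\varepsilon M_U^bc_t.$$

For large $C_1$, this proves (a). It also ensures $\|h^+_{i-1}-h^{(i-1)}\|\le1$ and $k\varepsilon\le r^6$.

**Property (b).** Let $X$ be confined. We show by induction that

$$\bar h_{i-1}\in\mathcal K\qquad\text{and}\qquad\|\bar h_{i-1}-m_i\|\le r^2/2.$$

Both hold for $i=1$. If they hold for $i$, step 2 gives $\|\bar h_{i-1}-q_i\|^2\le r^6+2\varepsilon\le4r^6$. Thus $\|m_i-q_i\|\le r^2$ and $\|\eta_i\|\le3r\le1$, so $g$ does not abstain.

Confinement gives $\|h_{i-1}^+\|\le B_h+1$, and therefore $\bar h_i\in\mathcal K$. Finally, $(h_{i-1}^+,\mathbf x_i)$ is within $4r^3$ of $(q_i,\mathbf c_i)$. The Lipschitz constant of $F$ does not depend on $r$, so $\|\bar h_i-m_{i+1}\|\le r^2/2$ for small $r$. This completes the induction.

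The bound (A.7) holds for every fixed $b$, with the same $k$. Letting $b\to\infty$ after $\lambda\to\infty$ proves the theorem. ∎

### A.4. Proof of Corollary 1

Apply Theorem 1 with $\epsilon=\gamma/4$. For $g\in\mathcal G$, let $E_g$ be the event that $g$ abstains or has margin at most $\gamma/2$. If $g$ is associated with $f$, then $E_g$ contains every error of $f$, and its empirical frequency is at most $\widehat e_\gamma(f)$.

By Chernoff's bound, this frequency is below $\mathbb P(E_g)/2$ with probability at most $e^{-n\mathbb P(E_g)/8}$. A union bound over those $g$ with $\mathbb P(E_g)>8\log(|\mathcal G|/\delta)/n$ gives the claim. ∎

## Appendix B. Proof of the lower bounds

Put $\bar x=\min(1,B_x/\sqrt{d_x})$, so that $[0,\bar x]^{d_x}\subset\mathcal X$.

### B.1. Storing a table in a network of small norm

For odd $r$ and $a\in\mathbb R^r$, define

$$\Phi_r(a)=2^{-r}\sum_{s\in\{\pm1\}^r}s_1\cdots s_r\tanh(s\cdot a).$$

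**Lemma B.1.** *The function $\Phi_r$ is odd in each coordinate. If $\sum|a_i|\le1/(r+1)$, then $|\Phi_r(a)|\ge\frac12|a_1\cdots a_r|$.*

**Proof.** Oddness is immediate. Integrating in each coordinate gives $\Phi_r(a)=a_1\cdots a_r\,\mathbb E\tanh^{(r)}(u\cdot a)$, with $u$ uniform on $[-1,1]^r$.

Let $\beta_l=\pi(l+\frac12)$. The partial fraction expansion of tanh yields

$$\tanh^{(r)}(y)=(-1)^{(r-1)/2}\,r!\sum_{l\in\mathbb Z}|\beta_l|^{-r-1}(1+\mathrm iy/\beta_l)^{-r-1}.$$

For real $|y|\le1/(r+1)$, the last factor has modulus at least $0.9$ and argument at most $2/\pi$ in absolute value. Its real part is therefore at least $1/2$, so $\tanh^{(r)}(y)/\tanh^{(r)}(0)\ge1/2$. The number $\tanh^{(r)}(0)$ is nonzero by the same formula, and it is an integer because $\tanh'=1-\tanh^2$. ∎

**Lemma B.2.** *Fix $\beta,\zeta>0$. For all large $\lambda$, there are a length $m=o(\sqrt\lambda)$, a number $\kappa\in[e^{-\lambda},1]$, and $N\ge\exp\{(2-\zeta)L(\lambda)\}$ strings in $\mathcal X^m$ with the following property. For each $\theta\in\{\pm1\}^N$, there are a tanh RNN and a vector $v$ with $\|U\|_F,\|W\|_F,\|v\|\le\beta$ such that, on the $i$-th string followed by zeros,*

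$$v^\top h_m=\kappa\theta_i,\qquad v^\top h_s=0\quad(s\ne m).$$

**Proof.** We build a layered network $g_l=\tanh(U_lg_{l-1}+W_lx_l)$, $1\le l\le m$, with a linear output from $g_m$. Stacking the layers into one state gives an RNN. Its output at time $s$ is the layered output on the window $(x_{s-m+1},\dots,x_s)$, where inputs before time $1$ are zero.

Fix $b\ge2$, on which constants may depend, and let $j$ be a large integer. Put

$$w=bd_x,\quad D=\lfloor j/\log j\rfloor,\quad G=\{1\}\times\{1,\dots,D\}^{w-1},\quad Q=|G|,\quad m=2j(b+2).$$

There are $2j$ stages of $b+2$ layers each. A stage reads $b$ inputs, which encode a symbol of $G$, and ignores the next two, which are set to zero. The strings encode the $N=Q^{2j}$ elements of $G^{2j}$, so we regard $\theta$ as a table on $G^{2j}$.

Every layer below has squared Frobenius norms $O(j^{-2})$. The total norms are therefore at most $\beta$ for large $j$.

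*Reading a symbol.* In the first $b$ layers of a stage, each input coordinate enters through the map $y\mapsto\tanh(y/j)$ and is passed on by the same map. Layer $b$ then holds a vector $y\in\mathbb R^w$.

Put $\nu=\bar x(2j)^{-b}/D$. Since $\tanh u\ge u/2$ on $[0,1]$, for each $g\in G$ there is a unique input block with entries in $[0,\bar x]$ for which $y=\nu g$. This block encodes $g$.

*Recognizing a symbol.* For $g\in G$, list the linear forms

$$y_l-py_1,\qquad2\le l\le w,\quad p\in\{1,\dots,D\}\setminus\{g_l\}.$$

Add the form $y_w$ once or twice, so that the total number $r=O(D)$ is odd. Apply $\Phi_r$ to these forms multiplied by $\eta=j^{-C}$.

The result is a combination of neurons $\tanh(\eta\,\mathbf n\cdot y)$, with coefficients of total absolute value at most one. Here $\mathbf n\in\mathbb Z^w$ and $\sum_l|n_l|\le r(D+1)$. There are only $j^{O(1)}$ such neurons, and we put them all in layer $b+1$. A large $C$ meets the norm requirement and the hypothesis of Lemma B.1.

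At $y=\nu g$, every form has absolute value at least $\nu$. At any other encoded symbol, one form vanishes. After multiplying by a factor in $[-1,1]$, we obtain a linear readout $I_g$ of layer $b+1$ that equals

$$\kappa_0=\tfrac12(\eta\nu)^r\ge e^{-Cj}$$

on the symbol $g$. It is exactly zero on all other symbols and whenever $y_w=0$.

*Addressing the table.* For an address $(g^1,\dots,g^{2j})$, define vectors $a^{(i)}$ as follows. For $0\le i\le j$, let $a^{(i)}\in\mathbb R^{G^i}$ be the indicator of $(g^1,\dots,g^i)$. For $i>j$, let $a^{(i)}=\theta(g^1,\dots,g^i,\cdot)\in\mathbb R^{G^{2j-i}}$.

The dimension of $a^{(i)}$ is $N_i=Q^{\min(i,2j-i)}$, and $a^{(2j)}$ is the desired table entry. Moreover,

$$a^{(i)}=T_i(g^i)\,a^{(i-1)}$$

for matrices with entries in $\{0,\pm1\}$. For $i\le j$ the matrix appends a symbol, and for $i>j+1$ it selects a slice. In the middle, $T_{j+1}(g)_{u'u}=\theta(u,g,u')$.

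In layers $1,\dots,b+1$ of stage $i$, a register $\rho$ of $N_{i-1}$ neurons holds a multiple of $a^{(i-1)}$. The first register is loaded with $\tanh(x_{1,1}/j)$, which is at least $\nu$ and is the same for all strings. The register passes from layer to layer through $\rho\mapsto\tanh(\rho/(j\sqrt{N_{i-1}}))$.

Let $\mu=Q^{-2j}$. Layer $b+2$ contains the eight neurons of $\Phi_3(\mu\rho_u,\mu I_g,\mu I_g)$ for each pair $(u,g)$. The next register has pre-activations

$$\mu\sum_{u,g}T_i(g)_{u'u}\,\Phi_3(\mu\rho_u,\mu I_g,\mu I_g).$$

After the last stage, this expression is the output. These weights have squared Frobenius norm at most $CQ^{2j+1}\mu^2=O(j^{-2})$.

All entries of $a^{(i)}$ lie in $\{0,\pm1\}$, and tanh and $\Phi_3$ are odd in the register value. Each register is thus an exact multiple of $a^{(i)}$, with a factor independent of $\theta$ and of the address. After a possible change of sign, the output is $\kappa\,\theta(g^1,\dots,g^{2j})$ with $0<\kappa\le1$.

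*Other windows.* The output vanishes if the first input of the window is zero, since every register is then zero. It also vanishes if input $m-2$ of the window is zero, since every $I_g$ in the last stage is then zero. These two cases cover $s<m$ and $s>m$.

*The size of $\kappa$.* Stage $i$ multiplies the magnitude of the register by at least $(2j\sqrt{N_{i-1}})^{-b}\mu^4\kappa_0^2/4$. Since $\prod_{i=1}^{2j}N_{i-1}=Q^{j^2}$, for large $j$ we have

$$\log(1/\kappa)\le(b/2+16)j^2\log Q+O(j^2)\le(b/2+17)j^2\log Q.$$

Take the largest $j$ for which the right side is at most $\lambda$. Then $\log Q\sim\frac{w-1}2\log\lambda$ and $m=O(\sqrt{\lambda/\log\lambda})$. Also,

$$\log N=2j\log Q\sim2\sqrt{\frac{bd_x-1}{b+34}\,\lambda\log\lambda}.$$

Choosing $b$ large in terms of $\zeta$ completes the proof. ∎

### B.2. Proof of Theorem 2

For small $\beta$, the states in Lemma B.2 have norm at most $\beta B_x/(1-\beta)\le1$ on all inputs.

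If $M_U<1$, apply the lemma with $\log(1/\epsilon)=\lambda-O(1)$ in place of $\lambda$. Then $m\le t$. Prefix the strings with zeros and take $V=(\epsilon/\kappa)(e_1-e_2)v^\top$.

Now let $M_U>1$, and fix $M_0=(1+M_U)/2<M''<M'<M_U$. Add one neuron

$$a_s=\tanh(M'a_{s-1}+v^\top h_{s-1}).$$

For small $\beta$, the new recurrent matrix has squared Frobenius norm at most $M'^2+2\beta^2\le M_U^2$. All states have norm at most $\sqrt2$, so every sequence is confined.

On the $i$-th string followed by zeros, this neuron is zero through time $m$ and equals $\theta_i\tanh\kappa$ at time $m+1$. It then follows the iteration $a\mapsto\tanh(M'a)$.

Let $a^*$ be the positive fixed point of $a\mapsto\tanh(M_0a)$. The iteration multiplies $|a|$ by at least $M''$ until $|a|$ exceeds a fixed positive level. From that level it exceeds $a^*$ within a bounded number of steps and stays above $a^*$. Thus $a_t$ has sign $\theta_i$, its magnitude is independent of $i$ and $\theta$, and

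$$|a_t|\ge\min\{a^*,\ c\kappa(M'')^{t-m}\}.$$

Apply Lemma B.2 with $\lambda'=\log(1/\epsilon)+(1-\zeta)t\log M''$. The hypothesis on $t$ gives $\lambda'=O(t^2)$, so $t\to\infty$ and $m=o(t)$. Hence $|a_t|\ge\sqrt2\epsilon/B_V$ whenever $\epsilon\le\epsilon_0=\min(1,B_Va^*/\sqrt2)$. A multiple of $a_t(e_1-e_2)$ is then an admissible output with the required values.

Finally, $\lambda'\ge(1-\zeta)\frac{\log M''}{\log M_U}\lambda-O(1)$. Let $\zeta\to0$ and $M''\to M_U$. ∎

### B.3. Proof of Corollary 2

We have $L(\log(c_t/\gamma))\sim\sqrt{d_x\log M_U\cdot t\log t}$. For the upper bound, return any network with $\widehat e_\gamma=0$ and apply Corollary 1 with $\delta=1/16$.

For the lower bound, apply Theorem 2 with $\epsilon=2\gamma$. Let $X$ be uniform on the $N$ sequences, labeled by a uniformly random $\theta$. If $n\le N/2$, at least half of the labels are unseen, so every learner has expected error at least $1/4$. ∎

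### B.4. Proof of Proposition 1

We use only the first input coordinate. Fix $1<M'<M_U$ and a small $\beta$. Both constructions have $\|U\|_F^2\le M'^2+\beta^2+O(1/N)$ and $\|W\|_F^2\le\beta^2+O(1/N)$. It suffices to obtain a readout of bounded norm with value $\theta_i+o(1)$ on the $i$-th sequence.

(a) The $i$-th sequence is $(\bar x,\ i\bar x/N,\ 0,\dots,0,\ \bar x)$. Use the neuron $y_s=(\beta x_s)_+$ and the neurons

$$p_{j,s}=N^{-1}\big(x_s-jy_{s-1}/(\beta N)\big)_+,\qquad0\le j\le N+1.$$

The combination $p_{i-1,s}-2p_{i,s}+p_{i+1,s}$ equals $\bar x/N^2$ on the $i$-th sequence at time $2$. It vanishes at all other times and on all other sequences.

Feed the sum of these combinations over $\{i:\theta_i=1\}$, with weight $\mu=N^2/(\bar xM'^{\,t-3})$, into a ReLU neuron $a$ with self-weight $M'$. We may take $N=\lfloor(\bar xM'^{\,t-3})^{1/3}\rfloor$, since then $\mu\le1/N$. Now $a_t$ is the indicator of $\theta_i=1$, the sequences are confined, and $2a_t-y_t/(\beta\bar x)=\theta_i$.

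(b) Replace a neuron by $l^2$ copies and divide its incoming and outgoing weights by $l$. This preserves all Frobenius norms and changes its effective activation to $l\tanh(\cdot/l)$. Letting $l\to\infty$, we may also use linear neurons, up to an arbitrarily small error on finitely many sequences.

Use $y_s=M'y_{s-1}+\beta x_s$ and $w_s=N^4\tanh(\beta y_{s-1}/N^4)$. Take the largest $N$ with $2N^5\le\beta\bar xM'^{\,t-2}$. The $i$-th sequence is zero except for $x_1$, which is chosen so that $y_{t-1}=(N+i)N^4$. Then $w_{t-1}=N^4(1-O(e^{-cN}))$.

For $1\le j\le N$, add a neuron with activation $N\tanh(\cdot/N)$ and pre-activation $N^{-2}(y_{s-1}-(N+j-\frac12)w_{s-1})$. At time $t$, its value is $N\operatorname{sign}(i-j+\frac12)$ up to an exponentially small error.

Give these neurons the output weights $(\theta_1+\theta_N)/(2N)$ for $j=1$ and $(\theta_j-\theta_{j-1})/(2N)$ for $j\ge2$. The readout is $\theta_i+o(1)$. ∎

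## Appendix C. Proof of Theorem 3

### C.1. The upper bound

Subtracting the mean of the logits does not change the loss, so we center all outputs. They have norm at most $B_VB_h$. On this set the cross-entropy is Lipschitz and strongly convex: on centered vectors, its Hessian is bounded below by the smallest softmax probability.

Write $\mathbb P_n$ for the empirical mean and $\|f\|_n^2=\mathbb P_n\|f(X)\|^2$. For a constant $c_0>0$,

$$\widehat{\mathcal R}\big(\tfrac{f+g}2\big)\le\tfrac12\widehat{\mathcal R}(f)+\tfrac12\widehat{\mathcal R}(g)-c_0\|f-g\|_n^2.$$

Fix $f^*\in\mathcal F_t$ with $\mathcal E(f^*)\le1/n$. Both $(\widehat f+f^*)/2$ and $(\widehat f+\widetilde f)/2$ compete with $\widetilde f$ in the second minimization. Using $\widehat{\mathcal R}(\widehat f)\le\widehat{\mathcal R}(f^*)+\Delta$, we get

$$\widehat{\mathcal R}(\widetilde f)-\widehat{\mathcal R}(f^*)\le3\Delta-c_0\max\{\|\widehat f-f^*\|_n^2,\|\widehat f-\widetilde f\|_n^2\}\le3\Delta-\tfrac{c_0}4\|\widetilde f-f^*\|_n^2.\tag{C.1}$$

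Let $\mathcal M$ be the set of convex combinations of two members of $\mathcal F_t$. Fix $\zeta>0$, and put $H=\exp\{(2+\zeta)L(\lambda_n)\}$ and $u=H+\log(1/\delta)$. By Theorem 1 and $L'(\lambda)\to0$, for large $\lambda_n$ and every $l\ge0$, the class $\mathcal M$ has a uniform $2^{-l}n^{-1/2}$-net of log-cardinality at most $2^lH$.

Let $\Lambda_g$ be either the loss of $g$ minus that of $f^*$, or $\|g(X)-f^*(X)\|^2$. In both cases, $\Lambda_{f^*}=0$ and $|\Lambda_g-\Lambda_{g'}|\le C\|g(X)-g'(X)\|$. Let $g_l$ be the point of the $l$-th net nearest to $g$.

Apply Bernstein's inequality to the coarsest net and Hoeffding's inequality to the links between consecutive nets. By a union bound, with probability at least $1-\delta$, for both choices of $\Lambda$, all $g\in\mathcal M$ and all $l$,

$$|(\mathbb E-\mathbb P_n)\Lambda_{g_0}|\le C\sqrt{\frac{u\,\mathbb E\|g_0-f^*\|^2}{n}}+\frac{Cu}n,\qquad|(\mathbb E-\mathbb P_n)(\Lambda_{g_{l+1}}-\Lambda_{g_l})|\le\frac{C2^{-l/2}\sqrt u}{n}.$$

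Summing over $l$ gives, for every fixed $\vartheta>0$,

$$|(\mathbb E-\mathbb P_n)\Lambda_g|\le\vartheta\,\mathbb E\|g-f^*\|^2+C_\vartheta u/n.$$

Use this at $g=\widetilde f$, with $\vartheta=1/2$ for the squared distance and $\vartheta=c_0/8$ for the loss. Substituting into (C.1), the quadratic terms cancel, and $\mathcal E(\widetilde f)\le3\Delta+Cu/n$. Since $\zeta$ is arbitrary, part (a) follows. ∎

### C.2. The lower bound

Fix $\zeta>0$. Put $N_0=\exp\{(2-\zeta)L(\lambda_n)\}$ and $\epsilon^2=c'\min(1,N_0/n)$, with $c'$ a small constant. Then $\log(c_t/\epsilon)=(1+o(1))\lambda_n$. The hypothesis $t\ge\sqrt{\log n}$ implies that $t\to\infty$ and that eventually $t\ge\sqrt{\log(1/\epsilon)}$. Theorem 2 therefore supplies $N\ge N_0$ sequences.

Let $X$ be uniform on them, and draw $Z$ from the softmax of $f_\theta(X)$. If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the sample is at most $Cn\epsilon^2/N\le1/2$. Their total variation distance is then at most $1/2$. By Assouad's two-point argument [23], every estimator of a uniformly random $\theta$ errs on at least a quarter of the coordinates in expectation.

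The excess risk of $\check f$ is the average divergence between the true and predicted label distributions. By Pinsker's inequality, it is at least twice the mean squared error in the probability of class $1$. At each $X^i$, the two possible values of this probability differ by at least $c\epsilon$. Estimating $\theta_i$ by the nearer value shows that $\mathbb E\,\mathcal E(\check f)\ge c\epsilon^2$ for some $\theta$. This proves part (b). ∎

## References

[1] X. Cheng, K. Huang, S. Ma, Generalization and risk bounds for recurrent neural networks, arXiv:2411.02784 (2024).

[2] P. Koiran, E. D. Sontag, Vapnik–Chervonenkis dimension of recurrent neural networks, Discrete Applied Mathematics 86 (1998).

[3] M. Chen, X. Li, T. Zhao, On generalization bounds of a family of recurrent neural networks, AISTATS (2020).

[4] J. Zhang, Q. Lei, I. Dhillon, Stabilizing gradients for deep neural networks via efficient SVD parameterization, ICML (2018).

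[5] Z. Tu, F. He, D. Tao, Understanding generalization in recurrent neural networks, ICLR (2020).

[6] N. Golowich, A. Rakhlin, O. Shamir, Size-independent sample complexity of neural networks, COLT (2018).

[7] R. Magen, O. Shamir, Initialization-dependent sample complexity of linear predictors and neural networks, arXiv:2305.16475 (2023).

[8] O. Shamir, A sample complexity bound for deep neural networks with Frobenius and operator norm constraints, arXiv:2612.08890 (2026).

[9] A. Fathollah Pour, H. Ashtiani, On the role of noise in the sample complexity of learning recurrent neural networks: exponential gaps for long sequences, arXiv:2305.18423 (2023).

[10] C. Hutter, R. Gül, H. Bölcskei, Metric entropy limits on recurrent neural network learning of linear dynamical systems, arXiv:2105.02556 (2021).

[11] Y. Pan, C. Hutter, H. Bölcskei, Metric-entropy limits on the approximation of nonlinear dynamical systems, arXiv:2407.01250 (2024).

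[12] L. Gonon, L. Grigoryeva, J.-P. Ortega, Infinite-dimensional reservoir computing, arXiv:2304.00490 (2023).

[13] T. Carleman, Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires, Acta Mathematica 59 (1932).

[14] E. D. Sontag, Realization theory of discrete-time nonlinear systems: Part I, the bounded case, IEEE Transactions on Circuits and Systems 26 (1979).

[15] B. C. Moore, Principal component analysis in linear systems: controllability, observability, and model reduction, IEEE Transactions on Automatic Control 26 (1981).

[16] J. Mallet-Paret, Negatively invariant sets of compact maps and an extension of a theorem of Cartwright, Journal of Differential Equations 22 (1976).

[17] T. De Ryck, S. Lanthaler, S. Mishra, On the approximation of functions by tanh neural networks, Neural Networks 143 (2021).

[18] I. V. Oseledets, Tensor-train decomposition, SIAM Journal on Scientific Computing 33 (2011).

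[19] J.-Y. Audibert, Progressive mixture rules are deviation suboptimal, NeurIPS (2007).

[20] T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, COLT (2015).

[21] S. Vijaykumar, Localization, convexity, and star aggregation, NeurIPS (2021).

[22] C. A. McCarthy, $c_p$, Israel Journal of Mathematics 5 (1967).

[23] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer (2009).
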